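# The Exact Cost of Identifying Balls of Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera, Janodet and Tantini showed that good balls for the edit distance, those whose radius $r$ is at most the length of the centre, are identifiable from text with at most $4r$ prediction errors and $4r$ mind changes. We determine the optimal worst-case bounds for deterministic learners over a fixed alphabet, and reach them with linear memory. For good balls each count, taken alone, is exactly $r$. Bounding the errors forces $2r$ mind changes, and one learner achieves $r$ errors and $2r$ mind changes together. For arbitrary balls of radius $r\ge2$, each optimum becomes $5r-4$ over two letters and $3r-1$ over three or more. From an informant, with unrestricted hypotheses, the optimal number of errors is $\Theta(r\log r)$. The upper bound does not depend on the centre, but our learner's update time is exponential in $r\log r$.

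**Keywords:** Identification in the limit, Edit distance, Mind changes, Prediction errors.

## 1 Introduction

Once a class is known to be identifiable in the limit [1], the cost of identification can be measured in several ways:

- *Prediction errors* count the examples that are misclassified on arrival [2, 3].
- *Mind changes* count the revisions of the hypothesis.
- *Update time, memory and characteristic samples* measure the computation and the data that are needed.

De la Higuera, Janodet and Tantini [4] compared such criteria on balls of strings, which have also been studied with correction queries [5]. Their main positive result [4, Theo. 5] is the polynomial identification of good balls from text. Their learner stores the whole sample $S$, spends $O(\|S\|^4)$ time per example, and is shown to make at most $4r$ errors and $4r$ mind changes. We know of no later improvement.

They contrast this with an exponential lower bound on the errors from an informant [4, Theo. 6]. That bound uses targets of radius 0, and it disappears if the empty language may be conjectured. Halving [3, 6] then gives $O(r\log(2n/r))$ errors on good balls with centres of length $n$.

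We replace Theo. 5 of [4] by exact bounds, obtained with memory and update time that depend only on the target. We then remove the assumption that the ball is good. The answer changes, because a ball may lie inside one of *smaller* radius. We also extend to informants the main feature of that theorem, an error bound independent of the centre. With unrestricted hypotheses and running time, an informant costs a factor $\Theta(\log r)$ more errors than a text.

The strings $a^ro$ and $b^ro$, and the alternation between certified and junk balls, are taken from [4]. Our treatment of periodic factors follows the synchronisation arguments used for edit distance kernels by Das et al. [7]. Indexing predictors by the times at which they acquire information is an idea from [8].

Section 2 fixes the definitions. Section 3 treats good balls and texts, Section 4 informants, and Section 5 arbitrary balls and texts. We conclude in Section 6.

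## 2 Definitions

### 2.1 Strings and Balls

The alphabet $\Sigma$ is fixed and has $q\ge2$ letters, among them $a$ and $b$. Hidden constants may depend on $q$. We write $\lambda$ for the empty string, $|u|_g$ for the number of occurrences of $g$ in $u$, and $u\preceq v$ if $u$ is a subsequence of $v$. We put $t^+=\max(t,0)$. Logarithms are binary.

The edit distance $d(u,v)$ is the least cost of an alignment of $u$ with $v$, where insertions, deletions and substitutions cost 1. A letter is *matched* if it is aligned with an equal letter. We use these standard facts:

- $\big||u|-|v|\big|\le d(u,v)\le\max(|u|,|v|)$, with equality on the left iff one string is a subsequence of the other.
- In an alignment of cost at most $s$, the indices of aligned letters differ by at most $s$.
- Appending a common suffix preserves the distance.
- If $P$ is primitive (not a proper power), every occurrence of $P$ in $PPP\cdots$ is one of the displayed blocks.

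The ball $B_r(o)=\{x:d(o,x)\le r\}$ is *good* if $r\le|o|$. The classes of all balls and of good balls are $\mathcal{BALL}(\Sigma)$ and $\mathcal{GB}(\Sigma)$. We write $n=|o|$ and call $(n,r)$ the *parameters* of the ball. Its strings have lengths from $(n-r)^+$ to $n+r$.

### 2.2 Identification Criteria

A *text* lists all strings of the target. An *informant* lists all strings of $\Sigma^\star$ with their labels. Repetitions are allowed. Learners are deterministic and output a hypothesis after each example. A learner *identifies* a class if, on every presentation of every target, all but finitely many hypotheses denote the target.

As in [4], an *error* is an example misclassified by the preceding hypothesis, and a *mind change* is a hypothesis different from the preceding one. Neither is counted on the first example. A *characteristic sample* is a set of examples such that the hypothesis is correct whenever all of them have been read.

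## 3 Optimal Identification from Text

In this section we prove the following.

**Theorem 1.** *Let $(n,r)$ denote the parameters of the target, which the learner does not know.*

1. *Some learner identifies $\mathcal{GB}(\Sigma)$ from text with at most $r$ errors, at most $2r$ mind changes and update time $O((n+r+1)^2)$.*
2. *Another does so with at most $r$ mind changes and update time $O(n+r+1)$.*

*Both conjecture only good balls, use memory $O(n+r+1)$, and have characteristic samples of at most three strings. Conversely, let $1\le r\le n$, and consider any learner that identifies $\mathcal{GB}(\Sigma)$ from text, with any kind of hypotheses.*

3. *It makes at least $r$ errors and $r$ mind changes on some text for a ball with parameters $(n,r)$.*
4. *If its errors are bounded by some function of the target, it makes at least $2r$ mind changes on some such text.*

We first show that a few strings are worth remembering, and that they can be recognised without knowing the centre.

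**Lemma 1.** *(1) If $g$ is the least letter in an order on $\Sigma$, then $g^ro$ is lexicographically least among the longest strings of $B_r(o)$. (2) Every common subsequence of $a^ro$ and $b^ro$ is a subsequence of $o$.*

*Proof.* (1) The longest strings are the supersequences $x$ of $o$ of length $n+r$. We use induction on $n+r$. The claim is clear if $r=0$ or if $x$ does not start with $g$. So let $r\geq1$ and $x=gx'$. If $o\preceq x'$, then $x'\ge g^{r-1}o$. Otherwise $o=go'$ with $o'\preceq x'$, and $x'\ge g^ro'=g^{r-1}o$.

(2) A subsequence of $g^ro$ that does not start with $g$ is a subsequence of $o$. Apply this with $g=a$ or $g=b$. ∎

The strings $a^ro$ and $b^ro$ differ in exactly $r$ positions, so they determine $(o,r)$. In particular, distinct pairs represent distinct balls.

We state the algorithm in a form that will also serve in Section 5. Fix a class $\mathcal C$ of balls containing $\mathcal{GB}(\Sigma)$, and a set $\Gamma\supseteq\{a,b\}$ of at most three letters.

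**Definition 1 (Frame, rank).** A *frame* of $B_r(o)$ consists of the strings $g^ro$, for $g\in\Gamma$, and any one string of length $(n-r)^+$. A *rank* on $\mathcal C$ is an integer function $h$ such that $r\le h(B_r(o))\le5r$, and $h(B')>h(B)$ whenever $B,B'\in\mathcal C$ are distinct and $B'$ contains a frame of $B$.

The learner keeps the least length $\ell$ and the greatest length $N$ seen so far. For each $g\in\Gamma$ it keeps the least example $u_g$ of length $N$, for a lexicographic order whose least letter is $g$. These data *certify* $B_s(c)$ if $u_g=g^sc$ for all $g\in\Gamma$ and $\ell=(|c|-s)^+$. At most one ball is certified, and it is found in linear time.

**Algorithm 1: Identification from text.**

```
read x; initialise ℓ, N and the u_g
H ← B_0(x); k ← 0; e ← 0; output H
while true do
    read x; update ℓ, N and the u_g
    if x ∉ H then                                   (* junk ball *)
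        e ← e + 1; M ← N + 2e; H ← B_M(a^M)
    if a ball B of C is certified, h(B) > k and h(B) ≥ e then
        H ← B; k ← h(B)                             (* adoption *)
    output H
```

**Lemma 2.** *Let $h$ be a rank on $\mathcal C$, and let $B^*=B_r(o)\in\mathcal C$ be the target. Algo. 1 makes at most $h(B^*)$ errors and $2h(B^*)$ mind changes. Without the junk step, it makes at most $h(B^*)$ mind changes. In both versions, every frame of $B^*$ contained in $B^*$ is a characteristic sample.*

*Proof.* The target contains a frame of every certified ball. Hence a certified ball of $\mathcal C$ either is $B^*$ or has smaller rank. We regard the initial hypothesis as adopted.

The variable $e$ counts the errors. Consider an error, with $e$ denoting the value before the increment.

- If $H$ was adopted, then $e\le h(H)$. Since $H\ne B^*$, we get $e+1\le h(B^*)$.
- If $H$ is a junk ball, it contains all strings of length at most $N'+2e$, where $N'$ is the length of an earlier example. So two lengths in $B^*$ differ by more than $2e$, and $e+1\le r\le h(B^*)$.

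Thus $e\le h(B^*)$ throughout. Adopted ranks increase strictly from 0, so at most $h(B^*)$ adoptions follow the first. Every mind change comes from a junk step or an adoption, which gives the stated bounds.

By Lemma 1(1), $B^*$ is certified once a frame of it has been read. It is then adopted, unless it already was. After its adoption there is no error and no certified ball of greater rank, so it is never abandoned. ∎

Since $M\le n+11r$, the memory is $O(n+r+1)$. The test $x\in H$ takes quadratic time. Everything else takes linear time for the classes and ranks used below, which are given by simple arithmetic formulas.

An adopted ball may miss a forgotten example. If consistency with all the data is wanted, one can store them and adopt only balls that contain them. The proof of Lemma 2 is unchanged.

**Lemma 3.** *Suppose that $B_R(c)\ne B_r(o)$ contains a frame of $B_r(o)$, and put $t=|c|+R-n-r$. Then $t\ge0$. If $t=0$ or $r\le n$, then $R>r$.*

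*Proof.* As $a^ro\in B_R(c)$, we have $t\ge0$. If $t=0$, then $c$ is a subsequence of both $a^ro$ and $b^ro$, hence of $o$. The balls being distinct, $|c|<n$ and $R>r$. If $t>0$ and $r\le n$, the short string of the frame gives $|c|-R\le n-r$. This says $2(R-r)\ge t>0$. ∎

**Lemma 4.** *Let $B^0\subsetneq\dots\subsetneq B^k$ be balls. A learner that identifies each of them from text makes at least $k$ errors and $k$ mind changes on some text for $B^k$.*

*Proof.* Follow a text for $B^0$ until the hypothesis denotes $B^0$. Present a string of $B^1\setminus B^0$, which is an error. Continue with a text for $B^1$ until the hypothesis denotes $B^1$, and so on. ∎

*Proof (of Theo. 1).* By Lemma 3, the radius is a rank on $\mathcal{GB}(\Sigma)$ for $\Gamma=\{a,b\}$. Lemma 2 gives (1) and (2). Lemma 4, applied to $B_0(o)\subsetneq\dots\subsetneq B_r(o)$, gives (3).

For (4), first make the learner converge to some $B_0(o)$ with $|o|=n$. Suppose inductively that its hypothesis denotes $B_i(o)$, with $i<r$ and $|o|=n$, and that this ball contains the data. Let $o'$ differ from $o$ by one substitution, and let $x$ be a common supersequence of $o$ and $o'$ of length $n+i+1$.

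Then $x\notin B_i(o)$, while both $B_{i+1}(o)$ and $B_{i+1}(o')$ contain $B_i(o)\cup\{x\}$. Repeat $x$ until the hypothesis contains it. This must happen, as the errors on $B_{i+1}(o)$ are bounded. The new hypothesis differs from at least one of the two balls. Continue with a text for that ball until the learner conjectures it. Each unit of radius has cost two mind changes. ∎

## 4 Identification from an Informant

Junk balls are of no use when negative examples also count. Nevertheless, the errors can still be bounded in terms of the radius alone.

**Theorem 2.**

1. *Some learner, whose hypotheses are finite languages that need not be balls, identifies $\mathcal{BALL}(\Sigma)$ from an informant with $O(1+r\log(r+1))$ errors and mind changes. It does not know $r$. Updating or evaluating its hypothesis takes time $2^{O(r\log(r+1))}$ times a polynomial in the size of the data.*
2. *If $r\ge2$ and $n\ge(r+1)^3$, every learner makes at least $\frac r2\lfloor\log r\rfloor$ errors on some informant for a ball with parameters $(n,r)$.*
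3. *Suppose that hypotheses must be balls or the empty language. If $r\ge1$ and $n/r$ exceeds a suitable constant, the optimal worst-case number of errors on balls with parameters $(n,r)$ is $(n/r)^{\Theta(r)}$.*

*Both lower bounds hold for informants that begin with a positive example.*

### 4.1 The Upper Bound

Let $w$ be the first positive example, let $s\ge1$ be a guess for an upper bound on $r$, and put $L=30s^2$. We append an end marker to all strings, so that every insertion takes place before some position.

A *script* $A$ is a list of edits of $w$ in nondecreasing order of position. Each edit is one of $2q+1$ operations: inserting a letter before the position, substituting a letter, or deleting. At one position, insertions come first and are followed by at most one other edit. The result is written $A(w)$. An unedited position of $w$ has a *copy* in $A(w)$.

Cut $w$ greedily from left to right into numbered *pieces*, each as long as possible subject to having a period at most $4s$. The length of a string counts as a period, so all pieces but the last have length at least $4s$. A factor with a period at most $4s$ meets at most two pieces, since otherwise it would contain a whole piece and the following letter.

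In the next two lemmata, $x=X(w)$ for a script $X$ with at most $2s$ edits. If $|A|\le s$, comparing indices gives:

> $(*)$ Consider a position of $w$ edited by neither $A$ nor $X$. If an alignment of $A(w)$ with $x$ of cost at most $s$ matches its copy in $A(w)$, the partner is within $4s$ positions of its copy in $x$.

An edit is *active for $X$* if its piece number differs by less than $L$ from that of some edit of $X$. The first lemma says that the location of the other edits is irrelevant. We write $\alpha\approx\beta$ for $\min(\alpha,s+1)=\min(\beta,s+1)$.

**Lemma 5.** *Let $A$ be a shortest script from $w$ to $o$, with $|A|\le s$, and let $A_X$ consist of its active edits. Then*
$$d(o,x)\approx d(A_X(w),x)+|A|-|A_X|.$$

*Proof.* The right side is at least $d(o,x)$ by the triangle inequality. It remains to prove the reverse inequality when $d(o,x)\le s$. Fix an optimal alignment of $o$ with $x$.

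Merge $A$ and $X$ by position. Split the merged list into *groups* wherever at least $3s+5$ whole pieces lie strictly between consecutive edits. We claim that each such gap contains a position whose two copies are matched to each other.

Set aside the first and last whole pieces of the gap. The alignment divides the copy in $o$ of the remaining pieces into at most $s$ unmatched letters and at most $s+1$ intervals matched without edits. By $(*)$, each interval is matched to its own copy in $x$, shifted by some $\delta$ with $|\delta|\le4s$. The shifted interval still lies in the copy of the gap. So if $\delta\ne0$, the interval has period $|\delta|$ and meets at most two pieces. If no shift were zero, we would cover at most $s+2(s+1)<3s+3$ pieces. This proves the claim.

Cut $w$, $o$, $x$ and the alignment at one such position in each gap. In a part whose group has no edit of $X$, the strings $w$ and $x$ agree. As $A$ is shortest, the alignment pays there at least the number of edits of $A$ in that part. Let $A^\circ$ consist of the edits of $A$ in the other groups. Then
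$$d(o,x)\ge d(A^\circ(w),x)+|A|-|A^\circ|.$$
Piece numbers within a group differ by at most $3s(3s+5)<L$, so $A^\circ\subseteq A_X$. We conclude using $d(A_X(w),A^\circ(w))\le|A_X|-|A^\circ|$. ∎

A piece can be arbitrarily long, so we must also be able to move edits within it.

**Definition 2 (Type).** The *type* of a script records, for each edit in order:

- its operation;
- its distances to the preceding edit (if any) and to the two ends of its piece, each truncated at $L$;
- its distance to the start of its piece, modulo the least period of that piece.

There are $O(s^7)$ possibilities per edit. The type of a script determines the type of each of its sublists.

**Lemma 6.** *Let $A$ and $A'$ have the same type and at most $s$ edits. Suppose that corresponding edits lie in the same piece, and either have the same position or are both at distance at least $L$ from every edit of $X$. Then $d(A(w),x)\approx d(A'(w),x)$.*

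*Proof.* By symmetry, it suffices to assume $d(A(w),x)\le s$ and to prove $d(A'(w),x)\le d(A(w),x)$. Fix an optimal alignment of $A(w)$ with $x$.

Split the scripts into *clusters* at the gaps of at least $L$ positions. Corresponding clusters are translates of one another. Call a cluster *mobile* if the translation is nonzero.

An edit at distance less than $L$ from an end of its piece is located exactly by its type and piece. So a mobile cluster lies in one piece, at distance at least $L$ from its ends and from the edits of $X$. This piece is a prefix of $PPP\cdots$, where $|P|\le4s$ is its least period and $P$ is primitive. The translation is a multiple of $|P|$.

The *window* of a mobile cluster is the shortest run of blocks $P$ that covers it, extended by $s+1$ blocks on each side. It reaches at most $4s(s+2)\le12s^2$ positions beyond the cluster. Hence, in either script, the windows are disjoint and contain no other edits. Even when enlarged by $4s$ positions on each side, a window stays in its piece and avoids the edits of $X$. Corresponding windows are rewritten into the same string by $A$ and $A'$.

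On each side of a mobile cluster of $A$, one of the $s+1$ extra blocks is matched without edits. By $(*)$ and primitivity, it is matched to a block of the enlarged window's copy in $x$. The factor $\gamma$ of $A(w)$ between these two blocks is therefore aligned with a power $P^t$, $t\ge0$. The rewritten window has the form $P^i\gamma P^j$.

Replace $\gamma$ by $P^t$ in every window. This turns $A(w)$ into a string $z$ and $A'(w)$ into a string $z'$. Summing over the windows, we have
$$d(z,x)+\sum d(\gamma,P^t)\le d(A(w),x),\qquad d(A'(w),z')\le\sum d(\gamma,P^t).$$

It remains to see that $z=z'$. Both arise from $w$ by applying the same non-mobile edits and replacing each window by a power of its $P$. Cut $w$ at the piece boundaries and at the non-mobile edits. Corresponding windows lie in the same segment, because the edits have the same order and the same pieces in both scripts. A segment containing windows remains a factor of $PPP\cdots$ with unchanged starting phase, and its new length is the same in $z$ and $z'$. So $z=z'$, and the triangle inequality finishes the proof. ∎

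We now replace the possible centres by a set of predictors whose size does not depend on $w$.

**Lemma 7.** *Given $w$, $s$ and $m\ge1$, one can construct at most $(Cs^{13}m^2)^s$ codes, with $C$ constant, with the following property. Given $x_1,\dots,x_j$ with $j\le m$, each code votes on the label of $x_j$, in time polynomial in $s$, $m$ and the lengths of $w,x_1,\dots,x_j$. For every ball of radius at most $s$ containing $w$, and every sequence of at most $m$ strings, some code votes correctly throughout the sequence.*

*Proof.* Whenever $d(w,x_j)\le2s$, compute a shortest script $X_j$ for $x_j$ by a fixed rule.

A code consists of a radius $\rho\le s$, the type of a script with $k\le s$ edits, and two *pointers* per edit. A pointer is void or is a triple $(j,i,\delta)$ with $j\le m$, $i\le2s$ and $|\delta|<L$. The first pointer places the edit $\delta$ pieces from the $i$th edit of $X_j$. The second places it $\delta$ positions from the edit it names. A pointer becomes *readable* at time $j$. Each pointer has $O(ms^3)$ values, which gives the bound on the number of codes.

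At time $j$, the code votes No if $d(w,x_j)>2s$ or if a readable pointer is meaningless. Otherwise it selects the edits whose first pointer is readable and makes them active for $X_j$. It seeks positions for these edits such that:

- the type and the pieces are as prescribed;
- every readable second pointer is respected;
- every selected edit without a readable second pointer is at distance at least $L$ from the edits of $X_j$.

Each constraint involves one edit or two consecutive ones, so dynamic programming finds such a script $A'$ if there is one. The code votes Yes iff it finds one and
$$d(A'(w),x_j)+k-|A'|\le\rho.$$

Now fix a ball $B_r(o)\ni w$ with $r\le s$, a sequence of strings, and a shortest script $A$ from $w$ to $o$. Take $\rho=r$ and the type of $A$. Let the first pointer of each edit give its piece at the first time it is active. Let the second give its position at the first time it is at distance less than $L$ from an edit of the current $X_j$. If there is no such time, the pointer is void.

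A string at distance more than $2s$ from $w$ is outside the ball. For any other $x_j$, this code selects exactly $A_{X_j}$, whose true positions satisfy the constraints. So some $A'$ is found. Lemma 6 applies to $A_{X_j}$ and $A'$, and Lemma 5 then shows that the vote is correct. ∎

*Proof (of Theo. 2(1)).* Conjecture the empty language until $w$ appears. Then run phases $s=1,2,4,\dots$ In phase $s$, choose $m=O(s\log(2s))$ with $(Cs^{13}m^2)^s<2^m$, and start with all the codes and an empty sequence.

The hypothesis accepts $x$ iff a strict majority of the surviving codes would vote Yes if $x$ came next in the sequence. As long as some example read so far is misclassified, append it to the sequence and discard the codes that vote wrongly on it. If no code is left, start the next phase.

Each appended example removes at least half of the codes, so a phase appends at most $m$ examples. By Lemma 7, a phase with $s\ge r$ never runs out of codes. Summing over the phases, $O(1+r\log(r+1))$ examples are appended in all. After $w$, every error and every mind change involves an appended example. The last hypothesis agrees with the whole informant, so it denotes the target. The time bound follows from the number of codes. ∎

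### 4.2 The Lower Bounds

In any alignment, each unmatched $b$, in either string, accounts for an operation of its own. The first proof adapts Littlestone's shattered set for short disjunctions [3]. The second uses Angluin's method of approximate fingerprints [9].

*Proof (of Theo. 2(2)).* Put $t=\lfloor\log r\rfloor$ and $k=r+1-2^{t-1}$, so that $r/2\le k\le r$. In $a^n$, choose $k2^t$ positions pairwise more than $r$ apart. Divide them into $k$ groups, each indexed by $\{0,1\}^t$. A candidate centre $o$ is obtained by writing $b$ at one position of each group. Every candidate ball $B_r(o)$ contains $a^n$.

Obtain $x_{i,j}$ from $a^n$ by writing $b$ at the $2^{t-1}$ positions of group $i$ whose $j$th bit is 1. If the position chosen by $o$ in group $i$ is among them, then $r-1$ substitutions turn $o$ into $x_{i,j}$. Otherwise an alignment of cost at most $r$ could match none of the $r+1$ letters $b$ in the two strings, so $d(o,x_{i,j})>r$.

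Every labelling of these $kt$ strings is thus realised by a candidate. Present $a^n$, and then each $x_{i,j}$ with the label opposite to the learner's prediction. ∎

*Proof (of Theo. 2(3)).* For the upper bound, conjecture the empty language until a positive example $w$ appears. Then list the balls containing $w$ by increasing radius, and always conjecture the first consistent one. Counting scripts, at most $(r+1)^2\binom{3n}{r}(2q+1)^r=(n/r)^{O(r)}$ of them have radius at most $r$.

For the lower bound, put $m=\lfloor n/r\rfloor-2$ and $j=\lceil r/2\rceil$. A candidate centre consists of $a^{2r}$, then $r$ blocks of length $m$ over $\{a,b\}$ with one $b$ each, then letters $a$ up to length $n$. Every candidate ball of radius $r$ contains $a^n$ and $a^{n-r}$. Present $a^n$ first.

If the hypothesis misses $a^n$ or $a^{n-r}$, present that string as positive. This is an error, and it eliminates no candidate. Otherwise the hypothesis is a ball $B_R(c)$ with $R\ge j$. Then present $x=b^jc$ as negative, which is also an error. It eliminates the candidates $o$ with $d(o,x)\le r$, which we now count.

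There are none unless $|x|_b\le2r$. In an alignment of cost at most $r$, the first $j$ letters of $x$ are unmatched, since $o$ starts with $a^{2r}$. So at most $r-j$ letters $b$ of $o$ are unmatched, and at least $j$ are matched.

The partners in $x$ of the first $j$ matched letters $b$ can be chosen in at most $4^r$ ways. Their index differences satisfy $|\delta_1|+\sum_i|\delta_{i+1}-\delta_i|\le r$, which leaves at most $2^j\binom{r+j}{j}\le8^r$ choices. These data fix $j$ blocks of $o$. Thus $x$ eliminates at most a fraction $32^rm^{-r/2}$ of the original candidates.

The adversary therefore forces at least $(m/1024)^{r/2}-1$ errors while keeping a candidate consistent with the data. ∎

## 5 Results for All Balls

We return to texts. The radius is not a rank on $\mathcal{BALL}(\Sigma)$: over two letters, $B_3(\lambda)\subsetneq B_2(ab)$. Its replacement is
$$h(n,r)=\begin{cases}r&\text{if }r=0\text{ or }r<n,\\ 2r+n-1&\text{if }r\ge\max(n,1)\text{ and }q\ge3,\\ 2r+n-1+(n+r-3)^+&\text{if }r\ge\max(n,1)\text{ and }q=2.\end{cases}$$

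**Theorem 3.**

1. *Some learner identifies $\mathcal{BALL}(\Sigma)$ from text with at most $h(n,r)$ errors and $2h(n,r)$ mind changes. Another makes at most $h(n,r)$ mind changes. They conjecture only balls, meet the respective time and memory bounds of Theo. 1, and have characteristic samples of at most four strings.*
2. *For all $n,r\ge0$, every learner that identifies $\mathcal{BALL}(\Sigma)$ from text makes at least $h(n,r)$ errors and $h(n,r)$ mind changes on some text for a ball with parameters $(n,r)$.*

For $r\ge2$ the maximum over $n$ is attained at $n=r$. It equals $3r-1$ if $q\ge3$, and $5r-4$ if $q=2$. This agrees with the negative result [4, Theo. 8], which asks for bounds polynomial in $n+\log r$.

**Lemma 8.** *If $|\Gamma|=\min(q,3)$, then $h$ is a rank on $\mathcal{BALL}(\Sigma)$.*

*Proof.* Clearly $r\le h(n,r)\le5r$. Let $B_R(c)\ne B_r(o)$ contain a frame of $B_r(o)$. If $r=0$ or $r<n$, Lemma 3 gives $h(|c|,R)\ge R>r=h(n,r)$.

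Assume now $r\ge\max(n,1)$. The frame contains $\lambda$ and a nonempty string, so $R\ge\max(|c|,1)$. Put $\Delta=R-r$, and let $t$ be as in Lemma 3. The difference of the ranks is at least $\Delta+t$. If $\Delta\ge0$, this is positive by Lemma 3.

Suppose $\Delta<0$. Let $v$ be the prefix of $c$ of length $|c|-n=t+|\Delta|$. For $g\in\Gamma$, an optimal alignment of $g^ro$ with $c$ splits $c$ into $c_1c_2$ such that
$$R\ge d(g^r,c_1)+d(o,c_2)\ge r-|c_1|_g+\big||c_1|-|v|\big|\ge r-|v|_g.$$
So each letter of $\Gamma$ occurs at least $|\Delta|$ times in $v$, and $t\ge(|\Gamma|-1)|\Delta|$.

If $q\ge3$, then $\Delta+t\ge|\Delta|>0$. If $q=2$, then $t\ge|\Delta|\ge1$ and
$$2R\ge|c|+R\ge r+1\ge R+2.$$
Hence $R\ge2$ and $r\ge3$. The difference of the ranks is then $\Delta+2t>0$. ∎

For the lower bound we need long chains. Let $z_m$ be the prefix of length $m$ of $abab\cdots$.

**Lemma 9.** *If $q=2$ and $r\ge n+3$, then $B_r(z_n)\subseteq B_{r-1}(z_{n+2})$.*

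*Proof.* Let $x\in B_r(z_n)$, and put $N=|x|$ and $f(j)=d(x,z_j)$. If $N<r$, then $f(n+2)\le\max(N,n+2)<r$. So assume $N\geq r$, whence $n+3\le N\le2r-3$.

First, $2f(j)\le f(j-2)+f(j+2)$ for $j\ge2$, by the usual path-crossing argument (see [10]). In the alignment grid of $x$ and $z_{j+2}$, take optimal paths from $(0,0)$ to $(N,j+2)$ and from $(0,2)$ to $(N,j)$. Their costs are $f(j+2)$ and $f(j-2)$, and they share a vertex. Exchanging their tails gives two alignments of $x$ with $z_j$.

Next, choose $m\in\{N-1,N\}$ with the parity of $n$, so that $m\ge n+2$. Consider two alignments of $x$ with $z_m$. One pairs the $i$th letter of $x$ with the $i$th letter of $z_m$, wherever possible, and the other pairs it with the $(i-1)$th. Together they use two insertions or deletions. As the alphabet is binary, each letter of $x$ is substituted in at most one of them. Therefore $f(m)\le\lfloor(N+2)/2\rfloor\le r-1$.

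The sequence $f(n),f(n+2),\dots,f(m)$ is convex, starts at or below $r$, and ends below $r$. Hence $f(n+2)<r$. ∎

*Proof (of Theo. 3).* Part (1) follows from Lemmata 2 and 8. For (2), by Lemma 4, we need a chain of $h(n,r)$ strict inclusions ending at a ball with parameters $(n,r)$. If $r=0$ or $r<n$, concentric balls will do. Let $r\ge\max(n,1)$.

We have $B_i(a^j)\subseteq B_i(a^{j+1})$ for $j<i$. Indeed, both balls contain all strings of length at most $i$. For longer $x$, the distance $d(x,a^j)=|x|-\min(|x|_a,j)$ does not increase when $j$ is replaced by $j+1$. Also $B_i(a)\subseteq B_{i+1}(\lambda)$. This gives the chain
$$B_0(\lambda)\subsetneq B_1(\lambda)\subsetneq B_1(a)\subsetneq B_2(\lambda)\subsetneq B_2(a)\subsetneq\dots\subsetneq B_r(\lambda),$$
which we continue with $B_r(a),B_r(a^2),\dots,B_r(a^n)$. It has $2r+n-1$ inclusions, which settles $q\ge3$.

For $q=2$, we build a chain ending at $B_r(z_n)$ by induction on the rank. The chain above settles the cases with $n\le1$ and $r\le2$. Otherwise:

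- if $n\ge2$, Lemma 9 gives $B_{r+1}(z_{n-2})\subsetneq B_r(z_n)$;
- if $n\le1$ and $r\ge3$, the triangle inequality gives $B_{r-1}(z_{n+1})\subsetneq B_r(z_n)$.

In both cases the formula $h(n',r')=3r'+2n'-4$ applies to both balls. The smaller one has rank $h(n,r)-1$, which completes the induction. ∎

The conclusion of [4] raises the question of which results carry over to balls with $r\le p(|o|)$.

**Corollary 1.** *Let $p$ be an integer polynomial with $p(n)\ge n$ for all $n\geq0$. The balls with $r\le p(|o|)$ are identifiable from text, using hypotheses in that class, with polynomial update time, errors, mind changes and characteristic samples.*

*Proof.* This class contains $\mathcal{GB}(\Sigma)$, and $h$ restricts to a rank on it. Apply Lemma 2, noting that $h(n,r)\le5p(n)$. ∎

## 6 Conclusion

The table gives the optimal worst-case values over targets of radius $r\ge2$, for deterministic learners. Each row is optimised separately.

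| Criterion | $\mathcal{GB}(\Sigma)$ | $\mathcal{BALL}(\Sigma)$, $q\ge3$ | $\mathcal{BALL}(\Sigma)$, $q=2$ | Reference |
|---|---|---|---|---|
| Text, errors | $r$ | $3r-1$ | $5r-4$ | Theo. 1, 3 |
| Text, mind changes | $r$ | $3r-1$ | $5r-4$ | Theo. 1, 3 |
| Text, mind changes with bounded errors | $2r$ | $\Theta(r)$ | $\Theta(r)$ | Theo. 1, 3 |
| Informant, errors, any hypotheses | $\Theta(r\log r)$ | $\Theta(r\log r)$ | $\Theta(r\log r)$ | Theo. 2 |

We have not determined the exact constants in the third row for $\mathcal{BALL}(\Sigma)$. Our informant learner has polynomial update time when $r=O(\log n/\log\log n)$, and we leave open whether its factor $2^{O(r\log r)}$ can be reduced to $2^{O(r)}$.
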